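# A parallel multiobjective Dijkstra algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the parallel solution of the one-to-all Multiobjective Shortest Path (MSP) problem with a fixed number $d\ge 2$ of objectives and integer arc costs between $0$ and $C$. Let the network have $n$ nodes, $m$ arcs and at most $N_{\max}$ non-dominated points per node, and let $L=\Theta(\log(nC))$. For every integer $1\le\tau\le n$ we give a deterministic exact algorithm with depth $(n/\tau)L^{O(1)}$ and work $(m+n\tau^2)N_{\max}^{O(d^2)}L^{O(d)}$. When the costs have polylogarithmically many bits, this yields polylogarithmic depth with output-polynomial work. When $N_{\max}$ and $L$ are $n^{o(1)}$ and $m\ge n^{1+\Omega(1)}$, it yields depth $n^{1-\Omega(1)}$ with almost linear work. The dependence on $L$ cannot simply be dropped. For costs of unrestricted length, two objectives and $N_{\max}\le3$, the problem is P-hard, and an algorithm that accesses the costs only through polynomially many linear comparisons needs $\Omega(n/\log n)$ rounds.

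**Keywords:** Network optimization; Multiobjective path problems; Parallel algorithms; Scaling; Dijkstra's algorithm

## 1. Introduction

In a directed network whose arcs carry $d$ costs, the *multiobjective shortest path* (MSP) problem asks for the non-dominated cost vectors of the paths leaving an origin node, with one path for each vector. The case $d=2$ is the *biobjective* (BSP) problem. The output can be exponentially large (Hansen, 1980), so algorithms are measured against the total number $N$ of non-dominated points and the largest number $N_{\max}$ of them at one node. The one-to-one problem has no output-polynomial algorithm unless P = NP (Bökler, Ehrgott, Morris, & Mutzel, 2017). The one-to-all problem does, and it is the subject of this paper.

The classical label-setting methods are due to Hansen (1980) and Martins (1984). Sedeño-Noda and Colebrook (2019) showed that one candidate label per node suffices, as in Dijkstra (1959), and solved the BSP problem in $O(N\log n+mN_{\max})$ time. Maristany de las Casas, Sedeño-Noda, and Borndörfer (2021) extended the method to more objectives. These algorithms make one label permanent at a time. Sedeño-Noda and Colebrook left open the parallelization of their algorithm by the techniques available for one objective.

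A parallel algorithm is measured by its *work*, the total number of operations, and its *depth*, the number of parallel steps. Sanders and Mandow (2013) gave a label-setting method that processes many labels simultaneously and stops within $n$ iterations. On a network consisting of one path it needs all of them. Recent shared-memory methods (Gold, Bienkowski, Sidoti, Pattipati, & Khan, 2024; Xu et al., 2026) aim at speed in practice. Small depth can be obtained by copying each node once for every possible cost vector, but the work is then only pseudo-polynomial. We know of no earlier algorithm that combines output-polynomial work with depth sublinear in $n$, even for costs with polylogarithmically many bits.

Much more is known for one objective. Up to logarithmic factors, Spencer (1997) obtained depth $n/\tau$ with work $m+n\tau^2$ for integer costs. For polynomially bounded integer costs, nearly linear work is compatible with depth $n^{1/2+o(1)}$ (Cao & Fineman, 2023; Rozhoň, Haeupler, Martinsson, Grunau, & Zuzic, 2023). There are also trade-offs that do not depend on the size of the costs (Karczmarz, Nadara, & Sokołowski, 2025; Hair, Li, Li, & Zhang, 2026). Such methods precompute paths between intermediate nodes. With several objectives this is an obstacle, since two intermediate nodes can be joined by exponentially many efficient paths even when $N_{\max}\le3$.

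This work removes the obstacle. For fixed $d$ and costs in $\{0,\dots,C\}$, put $L=\Theta(\log(nC))$ and $\gamma=(d-1)(2d-1)$. For every integer $1\le\tau\le n$, we solve the one-to-all MSP problem exactly with

$$\text{depth }\ \frac n\tau\,L^{O(1)}\qquad\text{and work }\ \big(mN_{\max}^{\gamma}+n\tau^2N_{\max}^{3\gamma}\big)L^{O(d)}.$$

Thus Spencer's trade-off holds for any fixed number of objectives, at a price polynomial in $N_{\max}$ and $L$, and $N_{\max}$ does not enter the depth. We also prove that, in contrast with the single-objective case, the length of the costs is a real limit on parallelism.

The main idea is to order the efficient paths by the margin with which they escape being dominated. Subpaths inherit this margin. A subpath can therefore be recovered exactly from a rough estimate of its cost, and errors do not accumulate when subpaths are joined. The estimates come from paths with larger margins, which are computed first. The margin is reminiscent of the winner and loser gaps of Beier and Vöcking (2006), and the progression from coarse to fine follows the scaling tradition of Gabow (1985). The use of short lists of nearby nodes is due to Spencer (1997).

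Section 2 fixes the notation. Section 3 reduces the problem to a sequence of searches, one for each scale. Section 4 gives the parallel search and proves the main theorem. Section 5 gives a faster search for networks with small separators. Section 6 contains the lower bounds, and Section 7 lists open questions.

## 2. The multiobjective shortest path problem

Let $G=(V,A)$ be a directed network with $n\ge2$ nodes, $m$ arcs, no loops and no parallel arcs, and let $s$ be the origin. A *walk* may repeat nodes and a *path* may not. Both may be empty, and $pq$ denotes concatenation. Inequalities between vectors, strict or not, are meant in every component.

**Assumption 1.** The number $d\ge2$ of objectives is fixed. Each arc $e$ has a cost $c(e)=(c^1(e),\dots,c^d(e))\in\{0,\dots,C\}^d$, where $C\ge1$. The cost of a walk is the sum of its arc costs.

**Definition 1.** A path $p$ is *efficient* if no path $q$ with the same ends has $c(q)\le c(p)$ and $c(q)\ne c(p)$. Its cost is then a *non-dominated point*. We write $N_v$ for the number of non-dominated points of the $s$-$v$ paths, and $N_{\max}=\max_vN_v$.

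Let $M=2^L$ be the least power of two greater than $nC$, and let $J=(d+1)L$. For a walk $p$ with $|p|$ arcs, define

$$x(p)=|p|+\sum_{k=1}^dM^{d+1-k}c^k(p),\qquad y(p)=(c^2(p),\dots,c^d(p)).$$

The pair $(x(p),y(p))$ is the *label* of $p$. Labels are additive. We index $y$ by $k=2,\dots,d$, and we also write $x(a)$ and $y(a)$ for the parts of a label $a$. The following facts are immediate.

**Proposition 1.** *If $p$ is a path, the digits of $x(p)$ in base $M$ are $c^1(p),\dots,c^d(p),|p|$. In particular, $x(p)<2^J$ and $x(p)$ determines $c(p)$. Removing a cycle from a walk decreases $x$ strictly and does not increase $y$.*

We use the PRAM model, and hidden constants may depend on $d$. The algorithms store labels in place of walks. All their numbers have $O(L)$ bits and all their sets have $2^{O(L)}$ elements. Arithmetic, sorting, and batches of insertions, deletions and selections by rank then take depth $L^{O(1)}$ and work $L^{O(1)}$ per element, for example with binary tries that store subtree sizes.

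## 3. Computing the labels scale by scale

### 3.1. Isolated labels

**Definition 2.** Let $\Delta=(\Delta_2,\dots,\Delta_d)>0$. A walk $p$ is *$\Delta$-isolated* if no walk $q$ with the same ends satisfies

$$x(q)<x(p)\quad\text{and}\quad y(q)<y(p)+\Delta.\tag{1}$$

We denote by $I_v(\Delta)$ the set of labels of the $\Delta$-isolated $s$-$v$ walks. The labels in $I_v(\mathbf 1)$ are called *permanent*.

Isolation depends only on the ends and the label of a walk. For $d=2$ it says that the staircase of non-dominated points drops by at least $\Delta_2$ at the point in question.

**Lemma 1.**

*(a) A $\Delta$-isolated walk is a path, and all its subpaths are $\Delta$-isolated.*

*(b) Let $p$ be $\Delta$-isolated, and let $q$ have the same ends and $y(q)<y(p)+\Delta$. Then $x(q)\ge x(p)$, and equality implies that the labels coincide.*

*(c) If $0<\Gamma\le\Delta$, then $I_v(\Delta)\subseteq I_v(\Gamma)$. Moreover, $I_v(\Delta)=I_v(\max\{\Delta,\mathbf 1\})\subseteq I_v(\mathbf 1)$, with the maximum taken by components.*

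*(d) The permanent labels at $v$ correspond one-to-one to the non-dominated points at $v$.*

**Proof.** (a) Removing a cycle would produce a walk satisfying (1). If a subpath had a competitor as in (1), substituting that competitor would give one for the whole walk.

(b) The inequality is the definition. Suppose that equality holds. Then $q$ is a path, since otherwise removing a cycle gives (1). Now apply Proposition 1.

(c) The first claim is clear. For the second, the costs are integers, so for every $0<\Delta_k\le1$ the condition $y_k(q)<y_k(p)+\Delta_k$ means $y_k(q)\le y_k(p)$.

(d) A path that dominates $p$ satisfies (1). Hence $\mathbf 1$-isolated paths are efficient, and by (b) two of them with equal costs have equal labels. Conversely, let $p$ have the fewest arcs among the paths attaining a given non-dominated point. Suppose that $q$ satisfies (1) with $\Delta=\mathbf 1$. We may take $q$ to be a path. Then $c^1(q)\le c^1(p)$ by Proposition 1, so $c(q)\le c(p)$ and therefore $c(q)=c(p)$. Now $x(q)<x(p)$ gives $|q|<|p|$, a contradiction. □

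Distinct permanent labels at a node have distinct $y$, so $N_{\max}\le M^{d-1}$.

**Lemma 2.** *For every $s$-$v$ walk $q$ there is a permanent label $a\le(x(q),y(q))$ at $v$. If $K\ge N_{\max}$ and $\Delta>0$, there is also $b\in I_v(\Delta)$ with $x(b)\le x(q)$ and $y(b)<y(q)+K\Delta$.*

**Proof.** A walk that minimizes $x$ subject to $y\le y(q)$ is $\mathbf 1$-isolated. Its label $a_0$ proves the first claim. If $a_i\notin I_v(\Delta)$, apply the first claim to a competitor as in (1). This gives a permanent label $a_{i+1}$ with $x(a_{i+1})<x(a_i)$ and $y(a_{i+1})<y(a_i)+\Delta$. The labels $a_i$ are distinct, so the sequence reaches $I_v(\Delta)$ in at most $K-1$ steps. □

### 3.2. Determination of the candidate cells

A *scale* is a vector $\Delta\in\{1,2,4,\dots,M\}^{d-1}$. Its *rank* is $\sum_k\log_2\Delta_k$. The algorithm treats the scales by decreasing rank. It keeps a guess $K\ge2$ for $N_{\max}$, which is a power of two, and a set $S_v$ of at most $K$ labels found so far at each node.

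For a scale $\Delta$, put

$$\Gamma=\frac{\Delta}{K},\qquad\delta=\frac{\Gamma}{3J+1},\qquad\rho=2K^{2d-3}\Delta.\tag{2}$$

The *cell* of a label $a$ is the integer vector $(\lfloor y_k(a)/\delta_k\rfloor)_k$. Let $Z_{v,k}$ consist of the integers $\lfloor\xi/\delta_k\rfloor$ with

$$\eta-\rho_k\le\xi\le\eta\quad\text{for some }\eta\in\{y_k(b):b\in S_v\}\cup\{M\},$$

where $\xi$ is real. The *candidate cells* at $v$ form the set $Z_v=\prod_kZ_{v,k}$. Their number is at most

$$\zeta=\Big((K+1)\big(2K^{2d-2}(3J+1)+1\big)\Big)^{d-1}=O(K^\gamma L^{d-1}),\tag{3}$$

where $\gamma=(d-1)(2d-1)$. We call $Z$ *complete* if, for every $v$, the set $Z_v$ contains the cell of every label in $I_v(\Gamma)$.

To locate one coordinate of an unknown label, we consult a scale that is much coarser in that coordinate and somewhat finer in the others.

**Lemma 3.** *Let $K\ge N_{\max}$ and let $\Delta$ have rank $r$. If $S_v\supseteq I_v(\Delta')$ for every $v$ and every scale $\Delta'$ of rank greater than $r$, then $Z$ is complete.*

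**Proof.** Fix $a\in I_v(\Gamma)$ and a coordinate $k$. Define

$$\Theta_k=2K^{2d-4}\Delta_k,\qquad\Theta_i=\Delta_i/K^2\quad(i\ne k).$$

Then $K\Theta_k=\rho_k$, $K\Theta_i=\Gamma_i$ for $i\ne k$, and $\prod_i\Theta_i=2\prod_i\Delta_i$.

If $\Theta_k>M$, then $y_k(a)\in[0,M]\subseteq[M-\rho_k,M]$, and the choice $\eta=M$ suffices.

Otherwise $\max\{\Theta,\mathbf 1\}$ is a scale of rank at least $r+1$, so $I_v(\Theta)\subseteq S_v$ by Lemma 1(c). Lemma 2 gives $b\in S_v$ with

$$x(b)\le x(a),\qquad y_k(b)<y_k(a)+\rho_k,\qquad y_i(b)<y_i(a)+\Gamma_i\quad(i\ne k).$$

If $x(b)=x(a)$, then $b=a$ by Proposition 1. If $x(b)<x(a)$, the isolation of $a$ forces $y_k(b)\ge y_k(a)+\Gamma_k$. In both cases $y_k(b)-\rho_k\le y_k(a)\le y_k(b)$. □

### 3.3. Basic scheme of the algorithm and correctness

The algorithm calls a procedure *Search*, which is implemented in Sections 4 and 5. Its specification is the following.

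**(S)** *Search returns, for each node $v$, a set $O_v$ of at most $\zeta$ labels of $s$-$v$ walks. If $Z$ is complete, then $O_v\supseteq I_v(\Gamma)$ for every $v$.*

We call the sets $S_v$ *closed* if, for every arc $e=(u,v)$ and every $a\in S_u$, some $b\in S_v$ satisfies $b\le a+(x(e),y(e))$.

```
PMDijkstra Algorithm
(1)  For K = 2, 4, 8, ... do
(2)     S_s = {(0,0)};  S_v = ∅ for all v ≠ s;
(3)     For r = (d-1)L down to 0 do
(4)        For all scales Δ of rank r, in parallel, do
(5)           Compute Γ, δ and Z;  O = Search(Γ, δ, Z);
(6)           Accept each a in O_v for which no b in O_v
                 has x(b) < x(a) and y(b) < y(a) + Δ;
(7)        Add the labels accepted at v to S_v, for all v;
(8)        If some |S_v| > K then go on to the next K;
(9)     If the sets S_v are closed then
           return the componentwise minimal labels of each S_v;
```

**Theorem 1.** *If Search satisfies (S), PMDijkstra returns exactly the permanent labels, and it stops with $K\le2N_{\max}$.*

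**Proof.** Suppose that the algorithm returns. Every element of $S_v$ is the label of an $s$-$v$ walk. By closedness and induction on the number of arcs, the label of every $s$-$v$ walk is at least some element of $S_v$. By Lemma 1(b), each permanent label therefore belongs to $S_v$ and is minimal in it. By Lemma 2, no other label is minimal.

Now let $K\ge N_{\max}$. We show by downward induction on $r$ that, after round $r$, the set $S_v$ consists of permanent labels and contains $I_v(\Delta)$ for all scales of rank at least $r$.

Let $\Delta$ have rank $r$. Lemma 3 and (S) give $O_v\supseteq I_v(\Gamma)\supseteq I_v(\Delta)$. The labels of $I_v(\Delta)$ are accepted by Definition 2. Suppose that $a\in O_v$ is not permanent. Then some walk $q$ has $x(q)<x(a)$ and $y(q)\le y(a)$. By Lemma 2, there is $b\in I_v(\Gamma)\subseteq O_v$ with $x(b)<x(a)$ and $y(b)<y(a)+K\Gamma=y(a)+\Delta$. Thus $a$ is not accepted, which completes the induction.

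Line 8 therefore never applies for this $K$. After round $0$ we have $S_v=I_v(\mathbf 1)$, and these sets are closed by Lemma 2. □

Paths are recovered at the end. By Lemma 1(a), each permanent label at $v\ne s$ is the sum of a permanent label at some node $u$ and the label of the arc $(u,v)$. We store a pointer to one such pair. Since $x$ decreases along the pointers, they lead to $s$, and the walk they describe is an efficient path. This step and line 9 take depth $L^{O(1)}$ and work $(m+n)K^2L^{O(1)}$.

## 4. Settling many labels at once. The parallel search

### 4.1. States and links

Fix $\Gamma$, $\delta$ and $Z$. A *state* is a pair $(v,z)$ with $z\in Z_v$. Products such as $z\delta$ are taken by components.

**Definition 3.** An $s$-$v$ walk $p$ *serves* the state $(v,z)$ if $y(p)<z\delta+\Gamma$. It is *proper* for that state if $y(p)<(z+\mathbf 1)\delta$. A $u$-$v$ walk $q$ is a *link* from $(u,z)$ to $(v,z')$ if $y(q)<(z'-z+\mathbf 1)\delta$.

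By adding these inequalities and using $\Gamma=(3J+1)\delta$, we obtain:

**Proposition 2.** *A walk that is proper for a state, followed by a chain of at most $3J$ links starting at that state, serves the last state of the chain.*

Suppose that $Z$ is complete. A state $\sigma=(v,z)$ is *true* if $z$ is the cell of a label $a_\sigma\in I_v(\Gamma)$. This label is unique by Lemma 1(b), because the vectors $y$ in one cell differ by less than $\delta$. The algorithm does not know which states are true. Statements about true states assume that $Z$ is complete, but the complexity bounds do not.

The true states form a tree with root $\sigma_0=(s,0)$. For any other true state $\sigma$, choose a path with label $a_\sigma$ and remove its last arc. By Lemma 1(a), what remains determines a true state, the *parent* of $\sigma$. The removed arcs define a *tree path* in $G$ from each true state $\sigma$ to each descendant $\sigma'$, with label $a_{\sigma'}-a_\sigma$. A state counts as its own descendant and ancestor.

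**Lemma 4.** *Let $\sigma'$ be a descendant of a true state $\sigma$.*

*(a) A walk with label $a_\sigma$ is proper for $\sigma$. Every walk serving $\sigma$ with a different label has larger $x$.*

*(b) The tree path from $\sigma$ to $\sigma'$ is a link. Every link from $\sigma$ to $\sigma'$ with a different label has larger $x$.*

**Proof.** Let $z$ and $z'$ be the two cells. We have $z\delta\le y(a_\sigma)<(z+\mathbf 1)\delta$. A walk serving $\sigma$ thus has $y<y(a_\sigma)+\Gamma$, and (a) follows from Lemma 1(b).

The tree path $q$ satisfies $(z'-z-\mathbf 1)\delta<y(q)<(z'-z+\mathbf 1)\delta$. So $q$ is a link, and every link has $y<y(q)+2\delta\le y(q)+\Gamma$. The tree path from the root to $\sigma'$ has label $a_{\sigma'}$, so it is $\Gamma$-isolated, and hence so is its subpath $q$. Apply Lemma 1(b). □

Part (b) allows us to keep a single link for each pair of states without losing a tree path.

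### 4.2. Near lists

Let $t=\tau\zeta\ge2$. All states are initially *live*, and the search gradually *kills* them. A *list* of a state $\sigma$ is a set of entries $(\sigma',q)$ with distinct targets $\sigma'$, where $q$ is a link from $\sigma$ to $\sigma'$. An entry is live if its target is. A list is *ready* if it has been built and has fewer than $t$ live entries. A ready list remains ready.

Each state has a list in each of the families

$$B_0,\ E_1,F_1,B_1,\ E_2,F_2,B_2,\ \dots,\ E_J,F_J,B_J.\tag{4}$$

All links in a family with index $j$ have $x<2^j$. Two kinds of lists are built at the start, for each $\sigma=(u,z)$.

- $B_0(\sigma)$ contains only the empty link from $\sigma$ to itself. It is always ready.
- $E_j(\sigma)$ contains that empty link. It also contains each arc $e=(u,v)$ with $x(e)<2^j$, as a link to every state $(v,z')$ with $z'_k-z_k-\lfloor y_k(e)/\delta_k\rfloor\in\{0,1\}$ for all $k$.

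These arcs satisfy Definition 3. If $\sigma$ is true, they include every arc with $x<2^j$ from $\sigma$ to a child.

The remaining families are the products

$$F_j=B_{j-1}\circ E_j,\qquad B_j=F_j\circ B_{j-1}.$$

For a product $X=X'\circ X''$ and a live state $\sigma$, the list $X(\sigma)$ is built as soon as $X'(\sigma)$ is ready and $X''(\sigma')$ is ready for each live target $\sigma'$ of $X'(\sigma)$. We concatenate each live entry $(\sigma',q)$ of $X'(\sigma)$ with each live entry of $X''(\sigma')$. We discard the results that are not links or have $x\ge2^j$, and keep one of least $x$ for each target. This takes fewer than $t^2$ concatenations, and a list is built only once.

To *update the lists* is to build all lists that this rule allows. One pass in the order (4) suffices, since each family depends only on earlier ones.

**Lemma 5.** *Suppose that, at every update so far, all descendants of live true states were live. If $\sigma$ is true and $B_j(\sigma)$ has been built, then it contains the label of the tree path to every descendant $\sigma'$ with $x(a_{\sigma'})-x(a_\sigma)<2^j$.*

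**Proof.** We use induction on $j$. The case $j=0$ holds because every arc has $x\ge1$. For $j\ge1$, write the tree path as $q_1q_2q_3$. Here $q_1$ is its longest prefix with $x<2^{j-1}$, and $q_2$ is the next arc, or is empty if no arc remains. Then $x(q_2)<2^j$ and $x(q_3)<2^{j-1}$.

When $F_j(\sigma)$ and $B_j(\sigma)$ were built, $\sigma$ was live, and so were all states on the tree path. By induction, $q_1$ and $q_3$ occur in the lists $B_{j-1}$ of their first states, while $q_2$ occurs in the list $E_j$ of its first state. Hence $q_1q_2$ was generated for $F_j(\sigma)$, and its label was kept by Lemma 4(b). In the same way, the label of $q_1q_2q_3$ was generated and kept in $B_j(\sigma)$. □

A list that is not ready is also useful, because it shows that many live states are close.

**Lemma 6.** *Suppose that the lists are updated, $\sigma$ is live and $B_j(\sigma)$ is not ready. Then one can find $t$ distinct live states, each reached from $\sigma$ by a chain of at most $3j$ links with total $x$ less than $6\cdot2^j$. This takes depth $L^{O(1)}$ and work $tL^{O(1)}$.*

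**Proof.** We maintain a list $X(\sigma')$ that belongs to a live state and is not ready, starting with $B_j(\sigma)$. If it has been built, it has at least $t$ live entries, and we finish with $t$ of them.

Otherwise $X=X'\circ X''$ and the building rule fails. If $X'(\sigma')$ is not ready, we move to that list. If it is ready, it has a live entry $(\sigma'',q)$ with $X''(\sigma'')$ not ready. We then append $q$ to the chain and move to $X''(\sigma'')$.

Each move goes to an earlier family in (4), and $B_0$ is never reached. Each visited family, of index $i$ say, adds at most one link to a chain, and this link has $x<2^i$. There are three families for each $i=1,\dots,j$, which gives both bounds on the chains. Each move examines at most $t$ entries. □

### 4.3. Scheme of the search, correctness and theoretical complexity

Each live state $\sigma$ holds at most one walk $p_\sigma$ that serves it. Its *key* is $x(p_\sigma)$, or $\infty$ if it holds none. A walk *offered* to $\sigma$ replaces $p_\sigma$ if it serves $\sigma$ and its $x$ is below the key. Simultaneous offers are resolved by taking a minimum.

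```
Procedure Search(Γ, δ, Z)
(1)  Build B_0 and all E_j;  update the lists;
     offer the empty walk to σ_0;  D = 0;  O_v = ∅ for all v;
(2)  While some live state has a finite key do
(3)     Q = the t live states of least finite key (all of them, if fewer);
        κ = the largest key in Q if |Q| = t, and ∞ otherwise;
(4)     Q' = {σ in Q : p_σ is proper for σ};
        j(σ) = the largest j with B_j(σ) ready, for σ in Q';
(5)     D' = the minimum of κ and of the numbers key(σ) + 2^j(σ)
             over all σ in Q' with j(σ) < J;
(6)     For all σ in Q' and all live entries (σ',q) of B_{j(σ)}(σ):
           offer p_σ q to σ';
(7)     If D' < κ then take a state σ attaining the minimum in (5),
           apply Lemma 6 to B_{j(σ)+1}(σ), and offer p_σ followed
           by each of the t chains to the last state of that chain;
(8)     Kill every live state with a finite key ≤ D', and put the
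           label of its walk in the set O_v of its node;
(9)     For all σ just killed and all live entries (σ',q) of E_J(σ):
           if x(p_σ q) ≥ D' then offer p_σ q to σ';
(10)    Update the lists;  D = D';
```

Lines 6 and 7 use the walks held at line 4. By lines 8 and 9, all live keys are at least $D$ at the start of an iteration.

**Invariant 1.** *At the start of each iteration:*

*(i) every dead true state $\sigma$ was killed holding $a_\sigma$, and all its ancestors are dead;*

*(ii) every live true state $\sigma$ that is the root or has a dead parent holds $a_\sigma$.*

**Lemma 7.** *Invariant 1 holds, and on termination Search satisfies (S).*

**Proof.** The invariant holds initially. By Lemma 4(a), the key of a true state $\sigma$ is never below $x(a_\sigma)$, and it equals $x(a_\sigma)$ exactly when the state holds $a_\sigma$. Assume the invariant up to the present iteration. Part (i) then supplies the hypothesis of Lemma 5.

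Let $\sigma'$ be a live true state with $x(a_{\sigma'})<D'$, and let $\sigma$ be its live ancestor closest to the root. By (ii), $\sigma$ holds $a_\sigma$. Its key is less than $D'\le\kappa$ and its walk is proper, so $\sigma\in Q'$. We have

$$x(a_{\sigma'})-x(a_\sigma)<2^{j(\sigma)}.$$

This follows from line 5 if $j(\sigma)<J$, and from Proposition 1 if $j(\sigma)=J$. By Lemma 5, line 6 offers $a_{\sigma'}$ to $\sigma'$, and line 8 kills $\sigma'$ holding this label.

A true state $\sigma'$ with $x(a_{\sigma'})\ge D'$ can be killed only if its key equals $x(a_{\sigma'})=D'$. It then holds its label as well. In both cases its other ancestors have $x<D'$, so they are dead after line 8. This proves (i).

Every true state that remains live has $x\ge D'$. If its parent has just been killed, it receives its label in line 9. This proves (ii).

On termination no live state has a finite key, so by (ii) no true state is live. Hence $O_v\supseteq I_v(\Gamma)$ by (i). Whether or not $Z$ is complete, each state contributes at most one label of an $s$-$v$ walk to $O_v$. □

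**Lemma 8.** *Search performs $O(nJ/\tau)$ iterations.*

**Proof.** An iteration with $D'=\infty$ is the last one. Consider a run of consecutive iterations with finite $D'$ in which fewer than $t$ states are killed in total. If $D'=\kappa$, all $t$ states of $Q$ are killed. So each iteration of the run has $D'=\operatorname{key}(\sigma)+2^j<\kappa$, where $\sigma$ is the state of line 7 and $j=j(\sigma)$.

By Lemma 6 and Proposition 2, after line 7 there are $t$ live states with keys below

$$\operatorname{key}(\sigma)+12\cdot2^j=D'+11\cdot2^j.$$

Let $U$ be the least of the numbers $D'+11\cdot2^j$ over the run so far, including the present iteration. Keys never increase. Therefore $U>D'$, for otherwise $t$ states would have been killed during the run.

Since $\operatorname{key}(\sigma)\ge D$, we have $2^j\le D'-D$. Hence $U-D'\le11(D'-D)$, that is,

$$U-D'\le\tfrac{11}{12}(U-D).$$

The number $U$ never increases. Thus the positive integer $U-D'$ is at most $11\cdot2^J$ after the first iteration and shrinks by a factor of at most $11/12$ in each later one. The run has $O(J)$ iterations.

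So every $O(J)$ iterations kill at least $t=\tau\zeta$ states or end the search. There are at most $n\zeta$ states, and $\tau\le n$. □

**Theorem 2.** *Under Assumption 1, for every integer $1\le\tau\le n$, the one-to-all MSP problem can be solved deterministically with depth $(n/\tau)L^{O(1)}$ and work*

$$\big(mN_{\max}^{\gamma}+n\tau^2N_{\max}^{3\gamma}\big)L^{O(d)},\qquad\gamma=(d-1)(2d-1).$$

*The value of $N_{\max}$ need not be known in advance.*

**Proof.** Correctness follows from Theorem 1 and Lemmas 7 and 8. We first bound one call of *Search*. The largest finite key grows by $O(2^J)$ per iteration, so keys have $O(L)$ bits.

The lists $B_0$ and $E_j$ have $O(J(m+n)\zeta)$ entries in total. Building the other lists takes $O(Jn\zeta t^2)$ concatenations. Each list is stored with a count of its live entries, and each state keeps references, grouped by family, to the entries that target it. For an unbuilt product $X(\sigma)$ whose first factor is built, we also count the live targets $\sigma'$ of that factor for which $X''(\sigma')$ is not ready.

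To maintain these counts, an entry is visited when it is created, when its target is killed, and when the relevant list of its target becomes ready. An update examines only the lists affected by such events. All updates together therefore take work $(m\zeta+n\zeta t^2)L^{O(1)}$. One update passes once through the $3J+1$ families and has depth $L^{O(1)}$.

Lines 3–7 take work $t^2L^{O(1)}$ per iteration. Lines 8 and 9 handle each state and each list $E_J(\sigma)$ at most once overall. Each line has depth $L^{O(1)}$. By Lemma 8, one call has depth $(n/\tau)L^{O(1)}$ and work

$$(m\zeta+n\tau^2\zeta^3)L^{O(1)}.$$

In PMDijkstra, computing $Z$ and accepting labels take depth $L^{O(1)}$ and work $n\zeta^2L^{O(1)}$ per scale. There are $O(L)$ guesses $K$, all at most $2N_{\max}$. For each guess, the $(L+1)^{d-1}$ scales are treated in $O(L)$ rounds. Substituting (3) gives the result. □

For the BSP problem, $\gamma=3$. The choices $\tau=n$ and $\tau=\lceil\sqrt{m/n}\,\rceil$ give the following.

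**Corollary 1.** *Under Assumption 1, the one-to-all MSP problem can be solved:*

*(a) with depth $L^{O(1)}$ and work $n^3N_{\max}^{3\gamma}L^{O(d)}$;*

*(b) with depth $n^{3/2+o(1)}/\sqrt m$ and work $m^{1+o(1)}$, provided that $m\ge n$ and that $N_{\max}$ and $L$ are $n^{o(1)}$.*

## 5. Networks with small separators

Lemma 4 also lets us transfer the nested dissection methods for one objective (Pan & Reif, 1989; Cohen, 1996). Recall that a *tree decomposition* assigns a bag $W_i\subseteq V$ to each vertex $i$ of a tree. Both ends of every arc must lie in a common bag, and the bags containing any given node must form a non-empty subtree.

**Theorem 3.** *Under Assumption 1, suppose that a rooted binary tree decomposition with height $h\ge1$ and polynomially many bags is given. The one-to-all MSP problem can then be solved with depth $hL^{O(1)}$ and work $\sum_i(|W_i|+1)^3\,N_{\max}^{3\gamma}L^{O(d)}$.*

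**Proof.** We give another implementation of (S). A *$u$-$v$ table* stores at most one link for each pair formed by a state at $u$ and a state at $v$. It *represents* a set of walks if every tree path in that set has its label stored for its pair of states. A single arc, or an empty walk, is represented by storing it for all pairs for which it is a link.

The *union* of two tables keeps the link of smaller $x$ for each pair. The *product* of a $u$-$v$ table and a $v$-$w$ table concatenates entries through each state at $v$. It discards the results that are not links and keeps one of least $x$ for each pair. A tree path cut at a node splits into two tree paths. Hence, by Lemma 4(b), these operations represent the union and the concatenation of the represented sets. Each takes depth $L^{O(1)}$ and work $\zeta^3L^{O(1)}$.

Add $s$ to every bag, and let $G_i$ be the network induced by the bags in the subtree of $i$. From the leaves upwards, we compute tables $T_i(u,v)$, for $u,v\in W_i$, that represent all $u$-$v$ paths in $G_i$. Such a path splits at its nodes in $W_i$ into at most $|W_i|$ pieces. Each piece is an arc, or a path in $G_{i'}$ with both ends in $W_{i'}$ for a child $i'$. We therefore form the matrix of unions of the tables for empty walks, arcs and children, and square it $\lceil\log_2|W_i|\rceil$ times.

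From the root downwards, we compute tables $T(s,v)$ that represent all $s$-$v$ paths in $G$. They are already known for the root bag. Let $i$ have parent $i_0$, and let $v\in W_i\setminus W_{i_0}$. On any $s$-$v$ path, the last node $u$ in $W_{i_0}$ belongs to $W_i$, and the rest of the path lies in $G_i$. So we take $T(s,v)$ to be the union of the products $T(s,u)T_i(u,v)$ over $u\in W_i\cap W_{i_0}$.

Let $O_v$ consist of the labels of the links from $\sigma_0$ in $T(s,v)$. Then (S) holds. The bounds follow by summing over scales and guesses as in Theorem 2, since $m+n\le\sum_i|W_i|^2$. □

Networks of bounded treewidth have such decompositions with $O(n)$ bags of constant size and height $O(\log n)$. They can be computed with linear work and polylogarithmic depth (Bodlaender & Hagerup, 1998), and the sum in Theorem 3 is then $O(n)$. For a square grid, repeatedly halving the longer side gives height $O(\log n)$, with at most $2^j$ bags of size $O(\sqrt{n/2^j})$ at level $j$. The sum is then $O(n^{3/2})$. In both cases the depth is $L^{O(1)}$.

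## 6. Dependence on the length of the costs. Lower bounds

With one objective, repeated squaring gives polynomial work and polylogarithmic depth for costs of any length. We now show that two objectives behave differently.

Let $w_1,\dots,w_\ell$ be positive integers with $w_i>R_i$, where $R_i=\sum_{j>i}w_j$. Let $T$ be an integer with $0\le T\le R_0$. Deciding whether $T$ is a subset sum of the $w_i$ is the *superincreasing knapsack* problem, which is P-complete (Karloff & Ruzzo, 1989).

Take nodes $s=v_0,v_1,\dots,v_\ell$. For each $i\ge1$, add

- two *chain arcs* from $v_{i-1}$ to $v_i$, with costs $(w_i,0)$ and $(0,w_i)$;
- two *guard arcs* from $s$ to $v_i$, with costs $(T+1,0)$ and $(0,R_0-T+1)$.

To remove parallel arcs, subdivide three of these four arcs and give each second half zero cost. The network then has $4\ell+1$ nodes. Bökler et al. (2017) use a similar chain with guards at the last node only. Placing guards at every node keeps the whole one-to-all output small.

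**Lemma 9.** *This network has $N_{\max}\le3$. The vector $(T,R_0-T)$ is a non-dominated point at $v_\ell$ if and only if $T$ is a subset sum, and in that case exactly one path attains it.*

**Proof.** Consider a path to $v_i$ whose cost is not componentwise at least the cost of either guard arc. It uses only chain arcs. Its cost is thus $(\beta,R_0-R_i-\beta)$ for a subset sum $\beta$ of $w_1,\dots,w_i$, and comparison with the guards gives $T-R_i\le\beta\le T$.

Two subsets of $\{1,\dots,i\}$ that first differ at index $j$ have sums differing by at least $w_j-(R_j-R_i)>R_i$. So there is at most one such path, and $v_i$ has at most three non-dominated points. A subdividing node has one entering arc, so it also has at most three.

For $i=\ell$ the condition on $\beta$ reads $\beta=T$. Neither guard dominates $(T,R_0-T)$, and the remaining claims follow. □

A *comparison algorithm* learns about the costs only by asking for the signs of affine functions of them. It asks at most $P$ questions per round, chosen according to the earlier answers. All its other computation is free. It must output one path for each non-dominated point.

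**Theorem 4.**

*(a) Unless $\mathrm{P}=\mathrm{NC}$, no algorithm solves the one-to-all BSP problem with work polynomial and depth polylogarithmic in the input length, even when $N_{\max}\le3$.*

*(b) For every $\ell\ge1$, a deterministic comparison algorithm needs at least $(\ell-2)/\log_2(2P+1)$ rounds on some BSP instance with $4\ell+1$ nodes, integer costs at most $2^\ell$ and $N_{\max}\le3$.*

**Proof.** The network can be constructed in NC, so (a) follows from Lemma 9.

For (b), take $w_i=2^{\ell-i}$ and let $T$ range over $0,\dots,2^\ell-1$. We count intervals of the parameter $T$, as in the method of Mulmuley (1999). The costs are affine in $T$. The $P$ questions of a round therefore divide an interval of values of $T$ into at most $2P+1$ intervals with constant answers. After $r$ rounds there are at most $(2P+1)^r$ possible outputs.

Every $T$ is a subset sum, so a correct output contains the chain path that spells $T$ in binary. It contains at most three paths to $v_\ell$, and so it is correct for at most three values of $T$. Hence $(2P+1)^r\ge2^\ell/3$. □

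For polynomial $P$, part (b) gives $\Omega(n/\log n)$ rounds on instances with $L=\Theta(n)$. Thus, for costs of unrestricted length, the $n$ iterations of Sanders and Mandow (2013) cannot be reduced by more than a logarithmic factor by a deterministic comparison algorithm of polynomial work.

## 7. Conclusions

For a fixed number of objectives and non-negative integer costs, the one-to-all MSP problem admits Spencer's trade-off between work and depth, up to factors polynomial in $N_{\max}$ and $L$ in the work and in $L$ alone in the depth. For short costs, this answers the question of Sedeño-Noda and Colebrook (2019) affirmatively. For long costs, Theorem 4 shows that three labels per node already obstruct parallel computation.

The results are theoretical, and no computational experiment is reported. For two objectives the work is $(mN_{\max}^3+n\tau^2N_{\max}^9)L^{O(1)}$, which is close to the sequential bound only when $N_{\max}$ is small relative to the network. It remains open whether sublinear depth can be attained with work linear in $N_{\max}$. A second question is whether the single-objective depth $n^{1/2+o(1)}$ can be reached on all sparse networks with work $m\cdot\mathrm{poly}(N_{\max},L)$. By Theorem 1, it would suffice to implement specification (S) within these bounds.
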